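# A SHORT CONVERGENCE PROOF FOR THE EXTENDED NEWTON'S METHOD FOR CONE INCLUSIONS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Li proved a semi-local convergence theorem for Robinson's extension of Newton's method to inclusions $f(p)\in K$, where $f$ is a $C^1$ mapping from a complete Riemannian manifold to $\mathbb R^n$ and $K$ is a closed convex cone. Its hypotheses are Robinson's surjectivity condition at the initial point, a bound on the initial residual and the $L$-average Lipschitz condition on $Df$. We give a short self-contained proof of this theorem, with all of its estimates. A separating hyperplane reduces the problem to real-valued functions, and one inequality compares their values and slopes with those of the majorizing function. No open mapping or perturbation theorem for convex processes is needed.

## 1. INTRODUCTION

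Many feasibility problems in optimization, including finite systems of nonlinear equations and inequalities, ask for a point at which a smooth mapping takes its value in a given convex cone. For equations, the classical tests for the convergence of Newton's method from a given initial point are those of Kantorovich [8] and Smale [16]. X. Wang [19] brought both under one hypothesis, the Lipschitz condition with $L$-average.

Robinson [14] adapted Newton's method to cone inclusions by taking as the step a shortest solution of the linearized inclusion, and he proved a theorem of Kantorovich type for it. Versions under $L$-average, majorant and affine invariant conditions are due to Li and Ng [10, 11], Ferreira [5], and Ferreira and Silva [6].

On Riemannian manifolds, Newton's method was analyzed in [3, 7], and Robinson's method by Wang, Huang and Li [17]. Their problem is to find $p^*\in M$ with

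$$f(p^*)\in K, \tag{1.1}$$

where $M$ is a complete connected finite-dimensional Riemannian manifold, $f:M\to\mathbb R^n$ is $C^1$, and $K\subseteq\mathbb R^n$ is a nonempty closed convex cone. With

$$\Lambda(p):=\{v\in T_pM \mid f(p)+Df(p)v\in K\},$$

the method reads as follows.

**Algorithm 1.1.** Start from $p_0\in M$. Whenever $p_k$ has been found and $\Lambda(p_k)\ne\emptyset$, let $v_k$ be an element of least norm in $\Lambda(p_k)$, and put $p_{k+1}=\exp_{p_k}v_k$.

Such a $v_k$ exists because $\Lambda(p_k)$ is a closed subset of a finite-dimensional space. The main result of [17], Theorem 3.1 there, gives a criterion under which the algorithm is well-defined and converges to a solution. It was later extended to the Gauss–Newton method [1, 18].

The aim of this paper is a simpler proof of that theorem. The earlier proofs known to us bound the step by controlling the set-valued inverse of $v\mapsto Df(p)v-K$ for $p$ near $p_0$. In [17] and [5] this control comes from Robinson's open mapping and perturbation theorems for convex processes [13]. In [1, 10, 18] a bound on the step is made into a hypothesis, called quasi-regularity, which must then be verified to recover the theorem.

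We work instead with the real-valued functions $u\circ f$, where $u$ is a suitably normalized linear functional that is nonpositive on $K$. By separation, the step is no longer than the supremum of the ordinary Newton step lengths of these functions, that is, value divided by slope. An induction shows that at $p_k$ each of them has value no larger, and slope no smaller in magnitude, than the majorizing function has at its own $k$-th Newton iterate. The step is therefore majorized, and the theorem follows. Beyond calculus along geodesics, the only result quoted is the separation theorem in $\mathbb R^n$.

The ingredients have earlier sources. Lemmas 2.1 and 2.2 are elementary forms of the norm duality for convex processes; see Borwein [2], and Lewis [9] for perturbation questions. For equations in $\mathbb R^n$, Polyak and Tremba [12] bound the least-norm Newton step through a lower bound on the transposed derivative, and carry that bound to nearby points by the triangle inequality. The majorant principle is Kantorovich's, the majorizing function and Lemma 3.1 come from [19], and an induction on the residual appears in [6]. The contribution here is to run the whole convergence argument on the scalar functions, so that no inverse is formed at any point other than $p_0$.

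## 2. NOTIONS AND PRELIMINARIES

We refer to [4] for Riemannian geometry. The distance on $M$ is $d$, and $B(p,r)$ and $\overline{B}(p,r)$ are the open and closed balls. If $c$ is a geodesic from $p$ to $q$, then $l(c)$ is its length and $P_{c,q,p}:T_pM\to T_qM$ is the parallel transport along $c$, a linear isometry. The geodesic $c(s)=\exp_p(sv)$ has velocity $c'(s)=P_{c,c(s),p}v$.

Fix $p_0\in M$. As in [17], put $W_{p_0}v:=Df(p_0)v-K$, so that

$$W_{p_0}^{-1}y=\{w\in T_{p_0}M\mid Df(p_0)w\in y+K\}.$$

**Throughout the paper we assume, as in [17], that $W_{p_0}$ carries $T_{p_0}M$ onto $\mathbb R^n$.** This is Robinson's condition, and it means that every set $W_{p_0}^{-1}y$ is nonempty. Write

$$\|W_{p_0}^{-1}y\|:=\inf\{\|w\| \mid w\in W_{p_0}^{-1}y\},\qquad \beta:=\|W_{p_0}^{-1}\|:=\sup_{\|y\|\le1}\|W_{p_0}^{-1}y\|.$$

The number $\beta$ is finite. Indeed, pick $w_i^{\pm}\in W_{p_0}^{-1}(\pm e_i)$ for the standard basis vectors $e_i$. Then $W_{p_0}^{-1}y$ contains $\sum_i|y_i|w_i^{\pm}$, where the $i$-th sign is that of $y_i$.

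Let $K^\circ$ be the cone of linear functionals $u$ on $\mathbb R^n$ with $u\le0$ on $K$. Define

$$f_u:=u\circ f,\qquad U:=\{u\in K^\circ \mid \|Df_u(p_0)\|=1\}.$$

Thus $f_u$ is real-valued and $Df_u(p)=u\circ Df(p)$.

**Lemma 2.1.** *For $u\in K^\circ$ and $y\in\mathbb R^n$,*

$$u(y)\le\|Df_u(p_0)\|\,\|W_{p_0}^{-1}(-y)\|. \tag{2.1}$$

*In particular, $Df_u(p_0)\neq0$ if $u\ne0$, and $\|u\|\le\beta$ if $u\in U$.*

*Proof.* If $w\in W_{p_0}^{-1}(-y)$, then $y+Df(p_0)w\in K$, so $u(y)\le-Df_u(p_0)w\le\|Df_u(p_0)\|\|w\|$. Take the infimum over $w$. ∎

The next lemma uses the separation theorem [15, Corollary 11.4.2]: if $A,C\subseteq\mathbb R^n$ are disjoint nonempty convex sets, with $A$ closed and $C$ compact, then $\sup_Au<\min_Cu$ for some linear functional $u$.

**Lemma 2.2.** *Let $p\in M$ and $r\ge0$. If $f_u(p)\le r\|Df_u(p)\|$ for every $u\in U$, then $\Lambda(p)$ contains a vector of norm at most $r$.*

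*Proof.* Otherwise the compact convex set $C=\{f(p)+Df(p)v \mid \|v\|\le r\}$ misses $K$. Hence there is $u\ne0$ with

$$\sup_K u<\min_C u=f_u(p)-r\|Df_u(p)\|.$$

Since $K$ is a cone and the supremum is finite, it equals $0$. So $u\in K^\circ$ and $f_u(p)>r\|Df_u(p)\|$. By Lemma 2.1 a positive multiple of $u$ lies in $U$, which contradicts the hypothesis. ∎

## 3. CONVERGENCE CRITERION

Let $L$ be a positive nondecreasing function on $[0,R)$, where $0<R\le+\infty$, such that $\int_0^{r_0}L(\tau)\,d\tau=1$ for some $r_0<R$. When $R=+\infty$, such an $r_0$ always exists.

**Definition 3.1** ([17])**.** The derivative $Df$ satisfies the *$L$-average Lipschitz condition* on $B(p_0,r)$ if

$$\beta\,\|Df(q)P_{c,q,p}-Df(p)\|\le\int_{d(p_0,p)}^{d(p_0,p)+l(c)}L(\tau)\,d\tau \tag{3.1}$$

whenever $c$ is a geodesic from $p$ to $q$ with $d(p_0,p)+l(c)<r$.

Put $b:=\int_0^{r_0}\tau L(\tau)\,d\tau$. For $\xi>0$, the majorizing function is

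$$\phi(t):=\xi-t+\int_0^tL(\tau)(t-\tau)\,d\tau,\qquad\text{so that}\qquad \phi'(t)=-1+\int_0^tL(\tau)\,d\tau.$$

It is strictly convex. Its Newton sequence is given by

$$t_0=0,\qquad t_{k+1}=t_k+h_k,\qquad \phi(t_k)+\phi'(t_k)h_k=0. \tag{3.2}$$

**Lemma 3.1.** *Let $0<\xi\le b$. Then $\phi$ has a smallest zero $r_1\in(0,r_0]$, and $\{t_k\}$ is well-defined and increases strictly to $r_1$.*

*Proof.* The zero exists because $\phi(0)=\xi>0\ge\xi-b=\phi(r_0)$. For $0\le t<r_1$ we have $\phi(t)>0$ and $-1\le\phi'(t)<0$, and strict convexity gives $\phi(t)+\phi'(t)(r_1-t)<\phi(r_1)=0$. Hence $t<t-\phi(t)/\phi'(t)<r_1$, so $\{t_k\}$ increases strictly within $[0,r_1)$. Since $0<\phi(t_k)\le h_k\to0$, its limit is a zero of $\phi$ and therefore equals $r_1$. ∎

The following theorem, with $\xi=\|W_{p_0}^{-1}\|\,d(f(p_0),K)$, is Theorem 3.1 of [17].

**Theorem 3.1.** *Let $W_{p_0}$ carry $T_{p_0}M$ onto $\mathbb R^n$, let $\xi>0$ satisfy*

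$$\|W_{p_0}^{-1}\|\,d(f(p_0),K)\le\xi\le b, \tag{3.3}$$

*and let $Df$ satisfy the $L$-average Lipschitz condition on $B(p_0,r_1)$. Then Algorithm 1.1, started at $p_0$, is well-defined, and $\{p_k\}$ converges to a solution $p^*\in\overline{B}(p_0,r_1)$ of (1.1). For every $k\ge1$,*

$$d(p_k,p_{k-1})\le\|v_{k-1}\|\le t_k-t_{k-1}, \tag{3.4}$$

$$\|v_k\|\le(t_{k+1}-t_k)\left(\frac{\|v_{k-1}\|}{t_k-t_{k-1}}\right)^2, \tag{3.5}$$

$$d(p_{k-1},p^*)\le r_1-t_{k-1}. \tag{3.6}$$

*Proof.* Let $u\in U$. By Lemma 2.1, $\|u\|\le\beta$, and so $f_u(p_0)\le u(f(p_0)-z)\le\beta\|f(p_0)-z\|$ for all $z\in K$. Thus (3.3) and (3.1) give

$$f_u(p_0)\le\xi,\qquad \|Df_u(q)P_{c,q,p}-Df_u(p)\|\le\int_0^{l(c)}L(d(p_0,p)+\tau)\,d\tau \tag{3.7}$$

for every geodesic $c$ from $p$ to $q$ with $d(p_0,p)+l(c)<r_1$.

Put $\lambda_0:=1$, and $\lambda_{k+1}:=\|v_k\|/h_k$ once $v_k$ is defined. We show by induction that $p_k$ is defined, that $d(p_0,p_k)\le t_k$ and $\lambda_k\le1$, and that

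$$f_u(p_k)\le\lambda_k^2\,\phi(t_k)\quad\text{and}\quad\|Df_u(p_k)\|\ge-\phi'(t_k)\qquad\text{for every }u\in U. \tag{3.8}$$

This holds for $k=0$, since $\phi(0)=\xi$ and $\phi'(0)=-1$. Assume that it holds for $k$.

By (3.8) and (3.2), $f_u(p_k)\le\lambda_k^2h_k\|Df_u(p_k)\|$ for every $u\in U$. Lemma 2.2 shows that $v_k$ and $p_{k+1}$ are defined and that

$$d(p_k,p_{k+1})\le\|v_k\|\le\lambda_k^2h_k\le h_k. \tag{3.9}$$

Hence $d(p_0,p_{k+1})\le t_{k+1}$ and $\lambda:=\lambda_{k+1}\le1$.

For $0\le s\le1$, let $c(s)=\exp_{p_k}(sv_k)$ and

$$E(s):=Df_u(c(s))P_{c,c(s),p_k}-Df_u(p_k).$$

The geodesic $c|_{[0,s]}$ has length $s\lambda h_k$, and $d(p_0,p_k)+s\lambda h_k\le t_{k+1}<r_1$. So (3.7) applies. Since $L$ is nondecreasing and $\lambda\le 1$,

$$\|E(s)\|\le\int_0^{s\lambda h_k}L(t_k+\tau)\,d\tau=\lambda\int_0^{sh_k}L(t_k+\lambda\tau)\,d\tau\le\lambda\,[\phi'(t_k+sh_k)-\phi'(t_k)]. \tag{3.10}$$

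Both parts of (3.8) for $k+1$ come from this inequality. Taking $s=1$ and recalling that parallel transport is an isometry, we get

$$\|Df_u(p_{k+1})\|\ge\|Df_u(p_k)\|-\|E(1)\|\ge-\phi'(t_{k+1}).$$

Next, $f_u(p_k)+Df_u(p_k)v_k\le0$, because $v_k\in\Lambda(p_k)$ and $u\in K^\circ$. Integrating (3.10) and using (3.2), we get

$$
\begin{aligned}
f_u(p_{k+1})&=f_u(p_k)+Df_u(p_k)v_k+\int_0^1E(s)v_k\,ds\\
&\le\lambda^2h_k\int_0^1[\phi'(t_k+sh_k)-\phi'(t_k)]\,ds\\
&=\lambda^2[\phi(t_{k+1})-\phi(t_k)-\phi'(t_k)h_k]=\lambda^2\phi(t_{k+1}).
\end{aligned}
$$

This closes the induction.

Now (3.9) holds for all $k\ge0$, and it contains (3.4) and (3.5). Summing it gives $d(p_k,p_j)\le t_j-t_k$ for $j\ge k$. Since $M$ is complete and $t_j\to r_1$, the sequence $\{p_k\}$ has a limit $p^*$ satisfying (3.6). In particular, $p^*\in\overline B(p_0,r_1)$. Letting $k\to\infty$ in (3.8) gives $f_u(p^*)\le0$ for every $u\in U$. Lemma 2.2 with $r=0$ then yields $0\in\Lambda(p^*)$, that is, $f(p^*)\in K$. ∎

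**Remark 3.1.** The requirement $\xi>0$ is also made in [17], and (3.5) has no meaning without it. If $\beta\,d(f(p_0),K)=0$, then $f_u(p_0)\le0$ for all $u\in U$. In that case $f(p_0)\in K$ by Lemma 2.2, and the iteration is stationary.

**Remark 3.2.** The usual rates follow from (3.6). By (3.2) and the convexity of $\phi'$,

$$r_1-t_{k+1}=\frac1{|\phi'(t_k)|}\int_{t_k}^{r_1}[\phi'(t)-\phi'(t_k)]\,dt\le\frac{\phi'(r_1)-\phi'(t_k)}{2|\phi'(t_k)|}\,(r_1-t_k).$$

Since $\phi'(r_1)\le0$, the right side is at most $\frac12(r_1-t_k)$. If $\xi<b$, then $r_1<r_0$ and $\phi'(r_1)<0$, so it is also at most $L(r_1)(r_1-t_k)^2/(2|\phi'(r_1)|)$. Thus $\{p_k\}$ converges R-linearly, and R-quadratically when $\xi<b$.

## 4. SPECIAL CASES AND APPLICATIONS

We record the Kantorovich case and an affine invariant form of the theorem. The results of [17] on the $\gamma$-condition and on Smale's theory are deduced there from Theorem 3.1, and we do not repeat those deductions.

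### 4.1. Kantorovich's type theorem

The following criterion is the one in [17, Corollary 4.1].

**Corollary 4.1.** *Let $W_{p_0}$ be onto, let $\kappa>0$, and assume that $\xi:=\beta\,d(f(p_0),K)$ satisfies $0<2\beta\kappa\xi\le1$. Put*

$$r_1=\frac{1-\sqrt{1-2\beta\kappa\xi}}{\beta\kappa}.$$

*If $\|Df(q)P_{c,q,p}-Df(p)\|\le\kappa\,l(c)$ for every geodesic $c$ in $B(p_0,r_1)$ from a point $p$ to a point $q$, then the conclusions of Theorem 3.1 hold with $\phi(t)=\xi-t+\frac12\beta\kappa t^2$.*

*Proof.* Take $L\equiv\beta\kappa$. Then $b=1/(2\beta\kappa)$, and the displayed $r_1$ is the smallest zero of $\phi$. Every geodesic in Definition 3.1 with $r=r_1$ lies in $B(p_0,r_1)$, so (3.1) holds. ∎

For example, let $M=\mathbb R$, $K=\{0\}$, $p_0=0$ and $f(x)=\xi-x+x^2/2$ with $0<\xi\le\frac12$. Then $\beta=\kappa=1$, $p_k=t_k$ and $p^*=r_1$. So (3.4)–(3.6) can all be equalities, and the ball containing $p^*$ must be the closed one.

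### 4.2. Theorem under an affine invariant condition

In Banach spaces, criteria that are unaffected by an invertible linear change of the target space were obtained in [5, 11]. The proof above gives such a criterion on $M$. For a linear map $Q:T_pM\to\mathbb R^n$, put $\|W_{p_0}^{-1}Q\|:=\sup_{\|v\|\le1}\|W_{p_0}^{-1}(Qv)\|$.

**Corollary 4.2.** *Let $W_{p_0}$ be onto and let $0<\xi\le b$. Assume that $\|W_{p_0}^{-1}(-f(p_0))\|\le\xi$ and that*

$$\big\|W_{p_0}^{-1}\big(Df(q)P_{c,q,p}-Df(p)\big)\big\|\le\int_{d(p_0,p)}^{d(p_0,p)+l(c)}L(\tau)\,d\tau$$

*for every geodesic $c$ from $p$ to $q$ with $d(p_0,p)+l(c)<r_1$. Then the conclusions of Theorem 3.1 hold.*

*Proof.* Let $u\in U$. By (2.1), $f_u(p_0)\le\|W_{p_0}^{-1}(-f(p_0))\|\le\xi$. Also by (2.1), for linear $Q$ and $\|v\|\le1$,

$$u(Qv)\le\|W_{p_0}^{-1}(Q(-v))\|\le\|W_{p_0}^{-1}Q\|,$$

so $\|u\circ Q\|\le\|W_{p_0}^{-1}Q\|$. Hence (3.7) holds. The proof of Theorem 3.1 used (3.1) and the first inequality of (3.3) only to obtain (3.7), so the rest of it applies unchanged. ∎

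## REFERENCES

1. Q. H. Ansari, M. Uddin and J.-C. Yao, Convergence of the Gauss-Newton method for convex composite optimization problems under majorant condition on Riemannian manifolds, *J. Complexity*, **80** (2024), 101788.
2. J. M. Borwein, Norm duality for convex processes and applications, *J. Optim. Theory Appl.*, **48** (1986), 53–64.
3. J.-P. Dedieu, P. Priouret and G. Malajovich, Newton's method on Riemannian manifolds: covariant alpha theory, *IMA J. Numer. Anal.*, **23** (2003), 395–419.
4. M. P. do Carmo, *Riemannian Geometry*, Birkhäuser, Boston, 1992.
5. O. P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462.
6. O. P. Ferreira and G. N. Silva, Inexact Newton's method to nonlinear functions with values in a cone, arXiv:1510.01947.
7. O. P. Ferreira and B. F. Svaiter, Kantorovich's theorem on Newton's method in Riemannian manifolds, *J. Complexity*, **18** (2002), 304–329.
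8. L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon, Oxford, 1982.
9. A. S. Lewis, Ill-conditioned convex processes and conic linear systems, *Math. Oper. Res.*, **24** (1999), 829–834.
10. C. Li and K. F. Ng, Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization, *SIAM J. Optim.*, **18** (2007), 613–642.
11. C. Li and K. F. Ng, Convergence analysis of the Gauss-Newton method for convex inclusion and convex-composite optimization problems, *J. Math. Anal. Appl.*, **389** (2012), 469–485.
12. B. Polyak and A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, arXiv:1703.07810 (also circulated as *Solving underdetermined nonlinear equations by Newton-like method*).
13. S. M. Robinson, Normed convex processes, *Trans. Amer. Math. Soc.*, **174** (1972), 127–140.
14. S. M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, *Numer. Math.*, **19** (1972), 341–347.
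15. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
16. S. Smale, Newton's method estimates from data at one point, in: *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics*, Springer, New York, 1986, 185–196.
17. J.-H. Wang, S. Huang and C. Li, Extended Newton's method for mappings on Riemannian manifolds with values in a cone, *Taiwanese J. Math.*, **13** (2009), 633–656.
18. J.-H. Wang, J.-C. Yao and C. Li, Gauss-Newton method for convex composite optimizations on Riemannian manifolds, *J. Global Optim.*, **53** (2012), 5–28.
19. X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.*, **68** (1999), 169–186.
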